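\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\ind}{\mathbf 1}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Near-Optimal Strong Approximation for Transported\\ Distributional and Quantile Treatment Effects}
\author{Claude}
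\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a Gaussian process describes the one-step estimator of transported counterfactual distribution functions when a surrogate is recorded for every source unit and the primary outcome only for a validation subset. Wang (2026) proved weak convergence of this estimator on a compact interval, under Donsker and entropy assumptions and without a rate. We prove a finite-sample coupling on the whole real line. Apart from two explicit nuisance-estimation terms, its error is of order $(\log n)^{5/2}/\sqrt n$. We need only positivity and fitted distribution functions of bounded variation. Nothing is assumed about the dimension or law of the covariates and surrogates, or about smoothness of the regressions. The exponent $1/2$ cannot be improved. Multiplier-bootstrap bands have coverage error of the same order, whereas the general Gaussian approximation bounds known to us give at best $n^{-1/4}$. For the quantile treatment effect process we show that the best possible coupling exponent is $1/4$. The main tool is a general coupling theorem: a sum of independent vectors of length at most one can be coupled with a Gaussian vector so that the error in each direction is polylogarithmic in the sample size and the dimension.
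\end{abstract}

\section{Introduction}

A study that follows only some participants to a long-run outcome can still inform policy in another population, provided it records short-run surrogates and the other population supplies baseline covariates. When the question concerns the whole outcome distribution, the answer is usually reported as a simultaneous band calibrated by a Gaussian approximation. The reliability of the band then depends on the size of the approximation error. For an ordinary empirical distribution function this error is of order $\log n/\sqrt n$. Covariate-adjusted estimators depend on many variables at once, and the available bounds for them lose a power of $n$.

We work with independent copies of
\[
O=(R,X,R(A,S,M,MY)).
\]
Target units ($R=0$) reveal only the covariates $X$. Source units ($R=1$) also reveal a binary treatment $A$, a surrogate $S$, and a validation indicator $M$, together with the outcome $Y$ when $M=1$. The estimands are
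\[
\psi_a(y)=P(Y^a\le y\mid R=0),\qquad q_a(\tau)=\inf\{y:\psi_a(y)\ge\tau\},\qquad \Delta(\tau)=q_1(\tau)-q_0(\tau).
\]
Wang (2026) derived the canonical gradient of $\psi_a(y)$ and a cross-fitted one-step estimator $\widehat\psi$. The main inferential result of that paper, Theorem 4.3, states that $\sqrt n(\widehat\psi-\psi)$ converges weakly to the efficient Gaussian process $\G$.

We strengthen that theorem and its corollaries in three ways. First, we construct $\G$ on the same probability space as the data so that, with high probability,
\[
\sup_{a,\,y\in\Rbb}\left|\sqrt n\{\widehat\psi_a(y)-\psi_a(y)\}-\G_a(y)\right|
\lesssim \frac{(\log n)^{5/2}}{\sqrt n}+\sqrt n\,D+\delta\sqrt{\log n}.
\]
Here $D$ is the product-form drift and $\delta$ is the $L_2$ error of the fitted signal. Second, we bound the coverage error of multiplier-bootstrap bands by the same quantity. Third, we determine the best exponents. Up to logarithms, the coupling rate is $n^{-1/2}$ for the distribution functions and $n^{-1/4}$ for the quantile treatment effect (QTE) process.

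The upper bounds rest on one observation. However complicated the influence function is in $(X,S)$, it has bounded variation in $y$. A dyadic decomposition therefore writes it as an inner product of two vectors of logarithmic length, and Theorem \ref{thm:vector} couples all such inner products at once.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:setup} introduces the model. Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} describes their limits. All proofs are in the Appendix.

\section{Related Literature}\label{sec:related}

\paragraph{Surrogate-assisted distributional inference.}
Kallus and Mao (2025) developed efficiency theory for average effects with surrogates and scarce outcomes. The transported model, its identification, the canonical gradient, the drift identity, and the estimator studied here are all due to Wang (2026). Hirata et al.\ (2026) prove a functional limit theorem and bootstrap consistency in a one-population version of the model, also under an entropy condition. These limit theorems carry no rate. Inverting distribution bands to obtain quantile bands follows Chernozhukov et al.\ (2020).

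\paragraph{Strong approximation of empirical processes.}
Koml\'os, Major and Tusn\'ady (1975) obtained the rate $\log n/\sqrt n$ for a scalar empirical distribution function. Tusn\'ady (1977) obtained $(\log n)^2/\sqrt n$ for the uniform law on the square. Extensions of their construction have exponents that deteriorate with the dimension of the observation (Borisov, 1982; Massart, 1989; Rio, 1994). This remains so in the work of Cattaneo and Yu (2025), who treat residual-based processes close to ours under density and smoothness conditions. Couplings based on entropy alone do not involve that dimension, but have small exponents (Berthet and Mason, 2006). For the one-sample quantile process, Kiefer (1970) showed that the linearization error has exponent $1/4$. Cs\"org\H o and R\'ev\'esz (1978) nevertheless reached exponent $1/2$ with a different coupling. We show that no such coupling exists in general for the transported QTE.

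\paragraph{Gaussian and bootstrap approximation of suprema.}
If only the supremum is to be approximated, the rate $n^{-1/6}$ is available up to logarithms (Chernozhukov, Chetverikov and Kato, 2014). For the distribution of a maximum this was improved to $n^{-1/4}$ (Chernozhukov et al., 2022). The nearly $n^{-1/2}$ bounds of Chernozhukov, Chetverikov and Koike (2023) rely on nondegeneracy of the covariance matrix, which fails for a continuous process on a fine grid. Our coverage bound needs positive variance at a single threshold.

\paragraph{Martingale embeddings and matrix methods.}
The closest technical precursor is Eldan, Mikulincer and Zhai (2020). They embed each summand in a martingale whose diffusion matrix is a projection, and they compare the summed diffusion matrix with its mean. We use the same strategy. Their conclusion is a Euclidean Wasserstein bound, which grows like the square root of the dimension. The additional step here is an operator-norm comparison that controls each direction separately. It combines the matrix Bernstein inequality (Tropp, 2012) with Lemma \ref{lem:gauss}. The proof of that lemma adapts two ideas from quantum information: the measurement formula for the Bures distance (Fuchs and Caves, 1995) and the minimax argument of Kretschmann, Schlingemann and Werner (2008). The dyadic factorization is standard in discrepancy theory; see Matou\v sek, Nikolov and Talwar (2020).

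\section{Notation, Observed Data, and Estimands}\label{sec:setup}

The observations $O_1,\ldots,O_n$ are i.i.d.\ with law $P$. The variables $X$ and $S$ take values in arbitrary standard Borel spaces, and $Y$ is real. Put $\pi_r=P(R=r)$, $n_r=\#\{i:R_i=r\}$, and $\widehat\pi_r=n_r/n$. Processes are indexed by $t=(a,y)$, and $\norm f=\sup_t|f_t|$. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. Gaussian processes are taken in their separable versions. The probability space may be enlarged by independent uniform variables. Constants $C$ may change from line to line.

\begin{definition}[Nuisance functions]
The collection $\eta=(m,g,e,\rho,\omega)$ consists of
\begin{align*}
m_a(y,x,s)&=P(Y\le y\mid R=1,A=a,X=x,S=s,M=1),\\
g_a(y,x)&=E\{m_a(y,X,S)\mid R=1,A=a,X=x\},\\
e_a(x)&=P(A=a\mid R=1,X=x),\\
\rho_a(x,s)&=P(M=1\mid R=1,A=a,X=x,S=s),
\end{align*}
and the density $\omega$ of the target covariate law with respect to the source covariate law.
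\end{definition}

\begin{assumption}[Identification and positivity]\label{ass:id}
In the source, $(S,Y)=(S^A,Y^A)$, $(S^a,Y^a)\perp A\mid X$, and $Y\perp M\mid A,X,S$. The law of $(S^a,Y^a)$ given $X$ is the same in both populations. The density $\omega$ exists, and for some $\epsilon>0$ we have $\pi_r,e_a,\rho_a\ge\epsilon$ and $\omega\le1/\epsilon$.
\end{assumption}

These are Assumptions 4.1--4.4 of Wang (2026). They imply $\psi_a(y)=E\{g_a(y,X)\mid R=0\}$.

\begin{definition}[Admissible nuisances and signals]\label{def:signal}
A measurable collection $\bar\eta$ is \emph{admissible} if $\bar e_a,\bar\rho_a\ge\epsilon$, $0\le\bar\omega\le1/\epsilon$, and the maps $y\mapsto\bar m_a(y,x,s)$ and $y\mapsto\bar g_a(y,x)$ are right-continuous, vanish at $-\infty$, and have total variation at most $1/\epsilon$. Its signal, with arguments suppressed, is
\[
s_{a,y}(O;\bar\eta)=(1-R)\bar g_a+\frac{R\,\bar\omega\,\ind(A=a)}{\bar e_a}
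\left[\bar m_a-\bar g_a+\frac{M}{\bar\rho_a}\{\ind(Y\le y)-\bar m_a\}\right].
\]
Set
\[
\mu_r(\bar\eta)=E\{s(O;\bar\eta)\mid R=r\},\qquad
\phi(O;\bar\eta)=\frac{s(O;\bar\eta)-\mu_R(\bar\eta)}{\pi_R}.
\]
Let $\G(\bar\eta)$ be the centered Gaussian process with covariance $E\{\phi_t(O;\bar\eta)\phi_{t'}(O;\bar\eta)\}$.
\end{definition}

The true $\eta$ is admissible. It has $\mu_0(\eta)=\psi$ and $\mu_1(\eta)=0$, and $\phi(O;\eta)$ is the canonical gradient (Wang, 2026, Theorem 4.1). Thus $\G(\eta)$ is the efficient Gaussian process.

\section{Theory: Coupling, Bands, and Sharpness}\label{sec:theory}

We begin with the coupling for the estimator and then derive its consequences for bands and quantiles. The general probabilistic results behind it are stated last. For $x\ge1$, write
\[
\gamma_n(x)=\frac{(x+\log 2n)^{3/2}\log 2n}{\sqrt n},\qquad
\kappa(\delta,x)=\delta\sqrt{x+\log(3+1/\delta)},\qquad \kappa(0,x)=0.
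\]
The function $\kappa$ increases in $\delta$, and $\kappa(C\delta,x)\le C\kappa(\delta,x)$ for $C\ge1$.

\subsection{Strong Approximation of the One-Step Estimator}

\begin{definition}[Estimator and multiplier process]\label{def:estimator}
Fix a partition $\cI_1,\ldots,\cI_K$ of $\{1,\ldots,n\}$, and let $k(i)$ be the fold containing $i$. Let $\widehat\eta_k$ be an admissible collection computed from the observations outside $\cI_k$. Define
\[
\widehat\mu_r=\frac1{n_r}\sum_{i:R_i=r}s(O_i;\widehat\eta_{k(i)}),\qquad
\widehat\psi=\widehat\mu_0+\widehat\mu_1,
\]
where an empty average is zero. For i.i.d.\ standard normal $\xi_i$ independent of the data, define
\[
\Z^*=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,\frac{s(O_i;\widehat\eta_{k(i)})-\widehat\mu_{R_i}}{\widehat\pi_{R_i}}.
\]
\end{definition}

The estimator $\widehat\psi$ is that of Wang (2026). The variation requirement holds for every learner that returns a distribution function in $y$, and for linear smoothers whose absolute weights have a suitably bounded sum. The case $K=1$ covers nuisances fitted on an independent sample, after conditioning on that sample.

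\begin{theorem}[Finite-sample Gaussian coupling]\label{thm:main}
Suppose Assumption \ref{ass:id} holds. Let $\eta^\circ$ be any nonrandom admissible collection, for example $\eta^\circ=\eta$, and put
\[
D=\max_k\norm{\mu_0(\widehat\eta_k)+\mu_1(\widehat\eta_k)-\psi},\qquad
\delta=\max_k\sup_t\norm{s_t(\cdot;\widehat\eta_k)-s_t(\cdot;\eta^\circ)}_{L_2(P)}.
\]
There are processes $\G$ and $\G^*$ with the law of $\G(\eta^\circ)$, with $\G^*$ independent of the sample, such that the following holds. For each $1\le x\le\epsilon^2n/4$, with probability at least $1-Ce^{-x}$,
\begin{align}
\norm{\sqrt n(\widehat\psi-\psi)-\G}&\le C\{\gamma_n(x)+\kappa(\delta,x)\}+\sqrt n\,D,\label{eq:main}\\
\norm{\Z^*-\G^*}&\le C\{\gamma_n(x)+\kappa(\delta,x)\}.\label{eq:boot}
\end{align}
The suprema are over $\{0,1\}\times\Rbb$, and $C$ depends only on $\epsilon$ and $K$.
\end{theorem}

The drift identity of Wang (2026, Proposition 4.2) gives, with $L_2$ norms under the relevant source laws,
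\begin{equation}\label{eq:drift}
D\le C\max_{k,a}\sup_y\left\{\norm{\widehat\omega e_a/\widehat e_a-\omega}_2\norm{\widehat g_a(y)-g_a(y)}_2
+\norm{\rho_a/\widehat\rho_a-1}_2\norm{\widehat m_a(y)-m_a(y)}_2\right\}.
\end{equation}
Take $\eta^\circ=\eta$ and suppose that $\sqrt nD$ and $\delta$ tend to zero in probability. With $x$ large and fixed, \eqref{eq:main} then yields weak convergence to the efficient process. For admissible fits this recovers Theorem 4.3 of that paper without its compactness, continuity, Donsker, and entropy assumptions. The main gain is the size of $\gamma_n$, which does not depend on the complexity of $(X,S)$.

\subsection{Coverage Error of Simultaneous Bands}

Fix $\cY\subset\Rbb$ and a finite set $\mathcal C\subset[-1,1]^2$ of contrasts. Let
\[
\norm f_*=\sup_{y\in\cY}\max_{c\in\mathcal C}|c_0f_{0,y}+c_1f_{1,y}|.
\]
The choice $\mathcal C=\{(-1,1)\}$ gives a band for the distributional treatment effect. The choice $\mathcal C=\{(1,0),(0,1)\}$ gives a joint band for both distribution functions. Let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\norm{\Z^*}_*$ given the data. Let $D_n,\delta_n,p_n$ be any numbers with $P(D>D_n\text{ or }\delta>\delta_n)\le p_n$, and for $n\ge2$ set
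\[
b_n=\frac{(\log n)^{5/2}}{\sqrt n}+\sqrt n\,D_n+\delta_n\sqrt{\log n}.
\]

\begin{theorem}[Coverage error]\label{thm:cover}
In the setting of Theorem \ref{thm:main}, suppose that $c_0\G_0(y)+c_1\G_1(y)$ has variance at least $\sigma^2>0$ for some $(c,y)\in\mathcal C\times\cY$. Then
\[
\sup_{0<\alpha\le1/2}\left|P\{\sqrt n\norm{\widehat\psi-\psi}_*\le\widehat c_\alpha\}-(1-\alpha)\right|\le Cb_n+p_n,
\]
where $C$ depends only on $\epsilon$, $K$, and $\sigma$.
\end{theorem}

The whole bound is $O\{(\log n)^{5/2}/\sqrt n\}$ in two situations.
\begin{enumerate}[label=(\roman*)]
\item \emph{Parametric nuisance rates.} Suppose that, with probability at least $1-n^{-1/2}$, every nuisance has $L_2$ error $O(\sqrt{\log n/n})$ uniformly in $y$. The signal is Lipschitz in the nuisance values, so $\delta_n=O(\sqrt{\log n/n})$ for $\eta^\circ=\eta$. By \eqref{eq:drift}, $D_n=O(\log n/n)$.
\item \emph{Known weights and an arbitrary learner.} Suppose that $(e,\rho,\omega)$ is known and that $(m,g)$ is fitted on a held-out sample. Condition on that sample and take $\eta^\circ=\widehat\eta$. Then $D=\delta=0$, even if the learner is inconsistent. The validation residual is orthogonal to the rest of $\phi(O;\widehat\eta)$, so its variance, when positive, supplies a value of $\sigma$ that does not depend on the fit.
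\end{enumerate}
More generally, if all nuisance errors are $O(n^{-\nu})$ with that probability, the bound is of smaller order than $n^{-1/4}$ whenever $\nu>3/8$.

\subsection{Quantile Effects and Optimal Exponents}

Let $\widehat q_a(\tau)=\inf\{y:\widehat\psi_a(y)\ge\tau\}$ and $\widehat\Delta=\widehat q_1-\widehat q_0$. No monotone correction of $\widehat\psi_a$ is needed. If $\norm{\widehat\psi-\psi}\le z$, the definitions give $\widehat q_a(\tau-z)\le q_a(\tau)\le\widehat q_a(\tau+z)$. Use the joint band on $\cY=\Rbb$ and put $z=\widehat c_\alpha/\sqrt n$. By Theorem \ref{thm:cover}, with probability at least $1-\alpha-Cb_n-p_n$,
\begin{equation}\label{eq:qteband}
\widehat q_1(\tau-z)-\widehat q_0(\tau+z)\le\Delta(\tau)\le\widehat q_1(\tau+z)-\widehat q_0(\tau-z)
\quad\text{for all }\tau\in(0,1).
\end{equation}
This needs no outcome density. A Gaussian approximation of $\widehat\Delta$ itself does.

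\begin{assumption}[Quantile regularity]\label{ass:q}
The set $\cT\subset(0,1)$ is compact. For some $c_f>0$, each $\psi_a$ has a derivative $f_a$ on the $c_f$-neighborhood of $q_a(\cT)$. On that neighborhood, $c_f\le f_a\le1/c_f$ and $f_a$ is $1/c_f$-Lipschitz.
\end{assumption}

\begin{corollary}[Coupling of the QTE process]\label{cor:q}
Suppose Assumptions \ref{ass:id} and \ref{ass:q} hold, $\eta^\circ=\eta$, and $b_n\le1$. Put
\[
\mathbb H(\tau)=\frac{\G_0(q_0(\tau))}{f_0(q_0(\tau))}-\frac{\G_1(q_1(\tau))}{f_1(q_1(\tau))}.
\]
There is a constant $C=C(\epsilon,K,c_f)$ such that, for $n\ge C$, with probability at least $1-p_n-C/n$,
\[
\sup_{\tau\in\cT}\left|\sqrt n\{\widehat\Delta(\tau)-\Delta(\tau)\}-\mathbb H(\tau)\right|
\le C\{b_n+n^{-1/4}(\log n)^{3/4}\}.
\]
\end{corollary}

The next result shows that neither exponent can be improved, by any coupling, even when the nuisances are known.

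\begin{proposition}[Lower bounds]\label{prop:lower}
There is a law satisfying Assumptions \ref{ass:id} and \ref{ass:q}, with $\cT=[1/8,7/8]$, for which the estimator with $\widehat\eta_k=\eta$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every coupling with $\G(\eta)$, $\norm{\sqrt n(\widehat\psi-\psi)-\G}\ge1/(2\sqrt n)$ almost surely on $\{n_0\ge1\}$.
\item For every sequence of couplings with $\mathbb H$,
\[
\lim_{c\downarrow0}\liminf_{n\to\infty}
P\left\{\sup_{\tau\in\cT}\left|\sqrt n\{\widehat\Delta(\tau)-\Delta(\tau)\}-\mathbb H(\tau)\right|\ge cn^{-1/4}\right\}=1.
\]
\end{enumerate}
\end{proposition}

The obstruction in (ii) is that both arms are averaged over the same target sample. The limit process can then satisfy exact linear relations that the estimated QTE curve satisfies only up to order $n^{-1/4}$.

\subsection{The General Coupling Results}

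\begin{theorem}[Directional coupling of bounded vectors]\label{thm:vector}
Let $V_1,\ldots,V_n$ be independent centered random vectors in $\Rbb^d$ with $|V_i|\le1$, and let $U=\sum_iV_i$. There is a vector $\zeta\sim N(0,\Cov U)$ such that, for all $x\ge1$ and all fixed $\theta_1,\ldots,\theta_J$ with $|\theta_j|\le1$,
\[
P\left\{\max_{j\le J}|\theta_j^\top(U-\zeta)|>C(x+\log 2dn)\sqrt{x+\log 2J}\right\}\le Ce^{-x}.
\]
The constant $C$ is absolute.
\end{theorem}

The covariance matrix may be singular, and the dimension enters only through its logarithm. To apply the theorem we use the following class of functions.

\begin{definition}[Signals of bounded variation]
A family $f=\{f_{a,y}:a\in\{0,1\},\,y\in\Rbb^p\}$ belongs to $\cB_p(L)$ if $f_{a,y}(o)=\lambda_a(o,(-\infty,y])$ for signed kernels $\lambda_0,\lambda_1$ such that $\nu(o,\cdot)=|\lambda_0|(o,\cdot)+|\lambda_1|(o,\cdot)$ has mass at most $L$ for every $o$.
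\end{definition}

\begin{proposition}[Coupling of bounded-variation signals]\label{prop:bv}
Let $f\in\cB_p(L)$ satisfy $Ef_t(O)=0$ for all $t$. Put
\[
T=\frac1{\sqrt n}\sum_if(O_i),\qquad T^*=\frac1{\sqrt n}\sum_i\xi_if(O_i),\qquad
\gamma_{n,p}(x)=\frac{(x+\log2n)^{3/2}(\log2n)^p}{\sqrt n}.
\]
There are centered Gaussian processes $F$ and $F^*$ with covariance $E\{f_t(O)f_{t'}(O)\}$, with $F^*$ independent of the sample, such that for each $x\ge1$, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{eq:bv}
\norm{T-F}+\norm{T^*-F^*}\le C\gamma_{n,p}(x).
\end{equation}
If $\sup_t\norm{f_t}_{L_2(P)}\le\delta$, then also, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{eq:bvsup}
\norm T+\norm{T^*}\le C\{\kappa(\delta,x)+\gamma_{n,p}(x)\}.
\end{equation}
Here $C$ depends only on $L$ and $p$.
\end{proposition}

Only $p=1$ is needed above. As a by-product, take $\lambda_0$ to be a point mass at a random vector minus the law of that vector. Then the empirical distribution process of an arbitrary law on $\Rbb^p$ has a Gaussian coupling with error $O_P\{(\log n)^{p+3/2}/\sqrt n\}$. For arbitrary laws and $p\ge2$, the earlier bounds known to us lose a power of $n$.

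\section{Discussion and Scope}\label{sec:discussion}

Up to logarithms, transport and surrogate adjustment do not slow the Gaussian approximation of the distribution process. Any further polynomial loss in our bounds comes from nuisance estimation. The drift and signal-error terms are not removed, and they dominate when the learners converge slowly.

We do not determine the best power of the logarithm. Proposition \ref{prop:lower} bounds coupling errors from below, and we claim no lower bound on coverage errors. The QTE band \eqref{eq:qteband} is generally conservative. Fits of unbounded variation in $y$ fall outside Theorem \ref{thm:main}. For such fits Proposition \ref{prop:bv} still couples the efficient linear term, but the linearization remainder must be bounded separately, for example by the entropy conditions of Wang (2026).

\appendix

\section{Proofs for the General Coupling Results}

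We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Transfer} (Kallenberg, 2002, Theorem 6.10). If $\beta$ takes values in a Borel space and $\alpha'$ has the law of $\alpha$, then some function $\beta'$ of $\alpha'$ and an independent uniform variable makes $(\alpha',\beta')$ equal in law to $(\alpha,\beta)$.
\item \emph{Matrix Bernstein} (Tropp, 2012). Let $Q_i$ be independent centered symmetric $d\times d$ matrices with $\norm{Q_i}_{\rm op}\le b$ and $\norm{\sum_iEQ_i^2}_{\rm op}\le v$. Then $P\{\norm{\sum_iQ_i}_{\rm op}>\sqrt{2vz}+2bz/3\}\le2de^{-z}$.
\item \emph{Continuous martingales} (Kallenberg, 2002). A continuous vector martingale that starts at zero and has deterministic bracket is Gaussian. A real continuous martingale $N$ starting at zero satisfies $P(\sup_u|N_u|>z,\ \langle N\rangle_\infty\le v)\le2e^{-z^2/(2v)}$.
\item \emph{Gaussian suprema} (Ledoux and Talagrand, 1991). For a separable centered Gaussian process, the expected supremum of the increments is at most a constant times Dudley's entropy integral. If that integral is finite, the paths are uniformly continuous in the canonical semimetric. A Gaussian supremum exceeds its mean by $v\sqrt{2x}$ with probability at most $e^{-x}$, where $v^2$ is the maximal variance.
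\item \emph{Gaussian convexity} (\v Sid\'ak, 1967; Borell, 1974). A centered Gaussian measure is log-concave. Under it, a symmetric convex set and a symmetric slab are nonnegatively correlated.
\end{enumerate}

For positive semidefinite $d\times d$ matrices define
\[
\beta(\Sigma_1,\Sigma_2)=\sup_{|\theta|=1}\left|\sqrt{\theta^\top\Sigma_1\theta}-\sqrt{\theta^\top\Sigma_2\theta}\right|.
\]
Call $\Xi$ a \emph{cross-covariance} for $(\Sigma_1,\Sigma_2)$ if $\left(\begin{smallmatrix}\Sigma_1&\Xi\\ \Xi^\top&\Sigma_2\end{smallmatrix}\right)\succeq0$. In that case $\Sigma_1\Sigma_1^+\Xi=\Xi$ and $\Sigma_2-\Xi^\top\Sigma_1^+\Xi\succeq0$, where $+$ denotes the pseudoinverse.

\begin{lemma}[Operator-norm coupling of Gaussian laws]\label{lem:gauss}
There is a cross-covariance $\Xi=\Xi(\Sigma_1,\Sigma_2)$, Borel in its arguments, such that
\[
\Sigma_1+\Sigma_2-\Xi-\Xi^\top\preceq\beta(\Sigma_1,\Sigma_2)^2I.
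\]
\end{lemma}

\begin{proof}
Write $\beta=\beta(\Sigma_1,\Sigma_2)$ and first assume that both matrices are invertible. The cross-covariances form a compact convex set. So do the matrices $\Omega\succeq0$ with $\tr\Omega=1$. The minimax theorem gives
\[
\min_\Xi\lambda_{\max}(\Sigma_1+\Sigma_2-\Xi-\Xi^\top)
=\max_\Omega\min_\Xi\tr\{\Omega(\Sigma_1+\Sigma_2-\Xi-\Xi^\top)\}.
\]
The inner minimum on the right is continuous in $\Omega$, so it suffices to bound it by $\beta^2$ for invertible $\Omega$.

Put $\Lambda_j=\Omega^{1/2}\Sigma_j\Omega^{1/2}$ and
\[
Q=\Lambda_1^{-1/2}(\Lambda_1^{1/2}\Lambda_2\Lambda_1^{1/2})^{1/2}\Lambda_1^{-1/2}.
\]
Then $Q\succ0$ and $Q\Lambda_1Q=\Lambda_2$. If $\zeta_1\sim N(0,\Sigma_1)$, it follows that $\zeta_2=\Omega^{-1/2}Q\Omega^{1/2}\zeta_1\sim N(0,\Sigma_2)$. Let $u_l$ be an orthonormal eigenbasis of $Q$ with eigenvalues $c_l>0$, and put $\theta_l=\Omega^{1/2}u_l$. Then $\theta_l^\top\Sigma_2\theta_l=c_l^2\theta_l^\top\Sigma_1\theta_l$. For $\Xi=E\zeta_1\zeta_2^\top$, the trace therefore equals
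\begin{align*}
E|\Omega^{1/2}(\zeta_1-\zeta_2)|^2&=\sum_l(1-c_l)^2\theta_l^\top\Sigma_1\theta_l\\
&=\sum_l\left(\sqrt{\theta_l^\top\Sigma_1\theta_l}-\sqrt{\theta_l^\top\Sigma_2\theta_l}\right)^2
\le\beta^2\sum_l|\theta_l|^2=\beta^2.
\end{align*}

For singular matrices, add $zI$ to both. This does not increase $\beta$, and we take a limit point of the resulting $\Xi$ as $z\downarrow0$. Finally, the set of valid $\Xi$ is nonempty and compact, and has closed graph in $(\Sigma_1,\Sigma_2)$. Hence it admits a Borel selection.
\end{proof}

\begin{lemma}[Concentration of directional standard deviations]\label{lem:matrix}
Let $\Sigma=\sum_{i=1}^n\Pi_i$, where the $\Pi_i$ are independent and $0\preceq\Pi_i\preceq I$. For $z\ge1$,
\[
P\{\beta(\Sigma,E\Sigma)^2>81z\}\le2dn\,e^{-z}.
\]
\end{lemma}

\begin{proof}
For $\lambda\ge z$, put $W=(E\Sigma+\lambda I)^{-1/2}$ and $Q_i=W(\Pi_i-E\Pi_i)W$. Since $0\preceq W\Pi_iW\preceq I/\lambda$, we have $\norm{Q_i}_{\rm op}\le1/\lambda$ and
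\[
\sum_iEQ_i^2\preceq\sum_iE(W\Pi_iW)^2\preceq\lambda^{-1}W(E\Sigma)W\preceq I/\lambda.
\]
Apply (F2) for $\lambda=z,2z,\ldots,nz$. With probability at least $1-2dne^{-z}$, for all these $\lambda$ and all unit vectors $\theta$,
\[
|v'-v|\le3\sqrt{z/\lambda}\,(v+\lambda),\qquad\text{where }v'=\theta^\top\Sigma\theta,\quad v=\theta^\top(E\Sigma)\theta.
\]
As $v\le n$, we can choose $\lambda$ with $v\le\lambda\le v+z$. This gives $|v'-v|\le6\sqrt{z(v+z)}$. If $v\ge z$, then $|\sqrt{v'}-\sqrt v|\le|v'-v|/\sqrt v\le9\sqrt z$. If $v<z$, then $|\sqrt{v'}-\sqrt v|\le|v'-v|^{1/2}\le3\sqrt z$.
\end{proof}

The next lemma is an elementary version, for finitely supported laws, of the projection embedding of Eldan, Mikulincer and Zhai (2020).

\begin{lemma}[Embedding with projections]\label{lem:embed}
Every centered, finitely supported law on the unit ball of $\Rbb^d$ is the law of $\int_0^\infty\Pi(u)\,dB(u)$, where $B$ is a standard Brownian motion and $\Pi(u)$ is a progressively measurable orthogonal projection with $P\{\Pi(u)\ne0\}\le2^{1-u/2}$.
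\end{lemma}

\begin{proof}
The centered laws on a given finite set form a polytope. Each extreme point has affinely independent support, since otherwise it could be perturbed in both directions along an affine dependence. Write the given law as a mixture of extreme points and draw one of them at time zero, independently of $B$. Its support spans a simplex with $0$ in its relative interior.

Start at $V(0)=0$. While $V(u)$ lies in the relative interior of a face, let $dV=\Pi\,dB$, where $\Pi$ projects onto the linear space parallel to that face. When $V$ reaches the relative boundary, continue in the smaller face. After at most $d$ stages, $V$ stops at a vertex, at a time $\varrho$. Barycentric coordinates are affine, so those of $V(u)$ are bounded martingales. The terminal vertex therefore has the chosen extreme law.

The process $|V(u)|^2-\int_0^u\tr\Pi$ is a martingale. Also $|V|\le1$, and $\tr\Pi\ge1$ before time $\varrho$. Hence $E\{(\varrho-u)_+\mid\mathcal F_u\}\le1$, and Markov's inequality gives $P(\varrho>u+2)\le P(\varrho>u)/2$. Iterating proves the tail bound.
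\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
\emph{Step 1: reduction to finite support.} Partition the unit ball into finitely many cells of diameter at most $1/n$. Let $\widetilde V_i$ be the conditional mean of $V_i$ given its cell. Then $\widetilde V_i$ is centered, $|\widetilde V_i|\le1$, and $|V_i-\widetilde V_i|\le1/n$. The sum $\widetilde U$ satisfies $|U-\widetilde U|\le1$ and $0\preceq\Cov U-\Cov\widetilde U\preceq I$. Given a coupling for $\widetilde U$, add an independent Gaussian vector with the missing covariance. With probability at least $1-e^{-x}$, the additional error is at most $1+\sqrt{2(x+\log2J)}$. We may thus assume finite support, and by (F1) we may construct the $V_i$ on any probability space.

\emph{Step 2: construction.} Use independent embeddings $V_i=\int_0^\infty\Pi_i\,dB_i$ from Lemma \ref{lem:embed}, and let $B_0$ be a further independent Brownian motion. Put
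\[
U(u)=\sum_i\int_0^u\Pi_i\,dB_i,\qquad \Sigma(u)=\sum_i\Pi_i(u),\qquad \bar\Sigma(u)=E\Sigma(u).
\]
Since $\Pi_i^2=\Pi_i$, we have $d\langle U\rangle=\Sigma\,du$ and $\int_0^\infty\bar\Sigma\,du=\Cov U$. Let $\Xi(u)=\Xi(\Sigma(u),\bar\Sigma(u))$ be given by Lemma \ref{lem:gauss}. Define $\zeta(0)=0$ and
\[
d\zeta=\Xi^\top\Sigma^+\,dU+(\bar\Sigma-\Xi^\top\Sigma^+\Xi)^{1/2}\,dB_0.
\]
Then $d\langle\zeta\rangle=\bar\Sigma\,du$ and $d\langle U,\zeta\rangle=\Xi\,du$. By (F3), $\zeta=\zeta(\infty)$ has law $N(0,\Cov U)$. Moreover,
\begin{equation}\label{eq:bracket}
d\langle U-\zeta\rangle=(\Sigma+\bar\Sigma-\Xi-\Xi^\top)\,du\preceq\beta_u^2I\,du,\qquad
\beta_u=\beta(\Sigma(u),\bar\Sigma(u)).
\end{equation}

\emph{Step 3: the bracket is small.} Let $\ell=x+\log2dn$, and let $N_u$ be the number of indices with $\Pi_i(u)\ne0$. Then $\beta_u^2\le\max(N_u,EN_u)\le n$. Lemma \ref{lem:embed} gives
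\[
E\int_{4\ell}^\infty\beta_u^2\,du\le2n\int_{4\ell}^\infty2^{1-u/2}\,du\le12n\,2^{-2\ell}\le6e^{-x}.
\]
For fixed $u$, the matrices $\Pi_i(u)$ are independent. Lemma \ref{lem:matrix} with $z=2\ell$ therefore gives
\[
E\int_0^{4\ell}\beta_u^2\ind(\beta_u^2>162\ell)\,du\le4\ell\cdot n\cdot2dn\,e^{-2\ell}\le4\ell e^{-x}.
\]
By Markov's inequality, with probability at least $1-e^{-x}$,
\[
\int_0^\infty\beta_u^2\,du\le648\ell^2+4\ell+6.
\]
On this event, \eqref{eq:bracket} bounds the total bracket of each $\theta_j^\top(U-\zeta)$ by $C\ell^2$. The inequality in (F3) and a union bound over $j$ complete the proof.
\end{proof}

\begin{lemma}[Gaussian oscillations]\label{lem:osc}
Let $H_1,\ldots,H_p$ be bounded nondecreasing functions. Let $F$ be a centered Gaussian process on $\Rbb^p$ with
\[
E\{F(y)-F(y')\}^2\le\sum_l|H_l(y_l)-H_l(y_l')|.
\]
Suppose each $H_l$ oscillates by at most $v^2$ on an interval $I_l$. For $x\ge1$, the oscillation of $F$ on $\prod_lI_l$ is at most $C_pv\sqrt x$ with probability at least $1-e^{-x}$.
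\end{lemma}

\begin{proof}
In the canonical semimetric the box has diameter at most $v\sqrt p$. Splitting the range of each $H_l$ covers it by $(1+pv^2/z^2)^p$ balls of radius $z$. The entropy integral is thus at most $C_pv$, and (F4) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bv}]
By scaling, let $L=1$. Write $\ell=x+\log2n$. Each bound below fails with probability at most $Ce^{-x}$.

\emph{Step 1: grids.} Let $\nu_l(o,z)=\nu(o,\{y:y_l\le z\})$ and $H_l(z)=E\nu_l(O,z)\in[0,1]$. Then
\begin{equation}\label{eq:incr}
|f_{a,y}(o)-f_{a,y'}(o)|\le\min\Big\{1,\sum_l|\nu_l(o,y_l)-\nu_l(o,y_l')|\Big\}.
\end{equation}
Let $F$ be a Gaussian process with the stated covariance. By \eqref{eq:incr}, each of its two arms satisfies the hypothesis of Lemma \ref{lem:osc}. By (F4), $F$ is a Borel element of a separable space of bounded functions.

For an integer $J\ge1$, partition the $l$th axis into the intervals $I_{l,j}=\{z:\lfloor JH_l(z)\rfloor=j\}$, $0\le j\le J$. Choose a point in each nonempty interval. Let $\varpi_J(a,y)$ replace every coordinate of $y$ by the chosen point of its interval. The range of $\varpi_J$ has at most $2(J+1)^p$ points. Lemma \ref{lem:osc} and a union bound give
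\begin{equation}\label{eq:gosc}
\norm{F-F\circ\varpi_J}\le C\sqrt{(x+\log2J)/J}.
\end{equation}
If all standard deviations are at most $\delta>0$, take $J=\lceil\delta^{-2}\rceil$ and bound the maximum over the grid by a union bound. This gives
\begin{equation}\label{eq:gsup}
\norm F\le C\kappa(\delta,x),
\end{equation}
which is trivial for $\delta=0$. Hence \eqref{eq:bvsup} follows from \eqref{eq:bv}.

\emph{Step 2: discretization of the sums.} From now on take $\varpi=\varpi_n$. Let $w_{ilj}\in[0,1]$ be the oscillation of $\nu_l(O_i,\cdot)$ on $I_{l,j}$. Monotone convergence gives $Ew_{ilj}\le1/n$, so $E\exp(\sum_iw_{ilj})\le(1+2/n)^n\le e^2$. Therefore $\max_{l,j}\sum_iw_{ilj}\le C\ell$, and \eqref{eq:incr} gives
\[
\sqrt n\norm{T-T\circ\varpi}\le C\ell.
\]
Given the data, $\sqrt nT^*$ satisfies the hypothesis of Lemma \ref{lem:osc} with $H_l$ replaced by $\sum_i\nu_l(O_i,\cdot)$. These functions oscillate by at most $C\ell$ on each $I_{l,j}$. A union bound over the boxes gives $\sqrt n\norm{T^*-T^*\circ\varpi}\le C\ell$. In view of \eqref{eq:gosc}, it remains to couple the processes on the grid.

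\emph{Step 3: factorization.} On each axis, let $z_1<z_2<\cdots$ be the chosen points, and put $z_0=-\infty$. Group the intervals $(z_{j-1},z_j]$ into dyadic blocks of $1,2,4,\ldots$ consecutive intervals, using $h=\lceil\log_2(n+1)\rceil+1$ levels. Let $V(o)$ be the vector with coordinates $\lambda_a(o,Q)$, where $a\in\{0,1\}$ and $Q$ is a product of dyadic blocks. The vector $V(O)$ is centered, and its dimension is at most $Cn^p$.

For each of the $h^p$ choices of levels, the boxes $Q$ are disjoint, so the corresponding coordinates have absolute sum at most one. Hence $|V(o)|^2\le h^p$. Each half-line $(-\infty,z_j]$ is a disjoint union of at most $h$ blocks. Thus, for each grid point $t$,
\[
f_t(o)=\theta_t^\top V(o)\quad\text{for a fixed vector with }|\theta_t|^2\le h^p.
\]

\emph{Step 4: the two couplings.} Apply Theorem \ref{thm:vector} to the vectors $h^{-p/2}V(O_i)$. It gives $\zeta\sim N(0,\bar\Sigma)$, where $\bar\Sigma=nE\{V(O)V(O)^\top\}$, such that
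\[
\max_{t\text{ in the grid}}|\sqrt nT_t-\theta_t^\top\zeta|\le Ch^p\ell^{3/2}.
\]
The variables $\theta_t^\top\zeta/\sqrt n$ have the joint law of $F$ on the grid. Extend them to a full process $F$ by (F1).

For the multiplier process, $U^*=\sum_i\xi_iV(O_i)$ is conditionally $N(0,\Sigma)$, where $\Sigma=\sum_iV(O_i)V(O_i)^\top$. Lemma \ref{lem:matrix} gives $\beta(\Sigma,\bar\Sigma)^2\le Ch^p\ell$. With $\Xi=\Xi(\Sigma,\bar\Sigma)$ and an independent standard normal vector $\zeta_0$, set
\[
\zeta^*=\Xi^\top\Sigma^+U^*+(\bar\Sigma-\Xi^\top\Sigma^+\Xi)^{1/2}\zeta_0.
\]
Given the data, $\zeta^*$ has law $N(0,\bar\Sigma)$, so it is independent of the data. By Lemma \ref{lem:gauss}, each $\theta_t^\top(U^*-\zeta^*)$ is conditionally centered Gaussian with variance at most $Ch^{2p}\ell$. Its maximum absolute value over the grid is therefore at most $Ch^p\ell$. Extend $\theta_t^\top\zeta^*/\sqrt n$ to $F^*$ by (F1), using fresh randomness. This preserves independence from the data and proves \eqref{eq:bv}.
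\end{proof}

\section{Proofs for Estimation and Inference}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\gamma=\gamma_n(x)$ and $\kappa=\kappa(\delta,x)$. Each bound below fails with probability at most $Ce^{-x}$. For admissible $\bar\eta$, Definition \ref{def:signal} shows that $\ind(R=r)\phi(O;\bar\eta)$ is a centered member of $\cB_1(C)$. Define
\[
T^\circ=\frac1{\sqrt n}\sum_i\phi(O_i;\eta^\circ),\qquad
T_r=\frac1{\sqrt n}\sum_{i:R_i=r}\phi(O_i;\widehat\eta_{k(i)}).
\]
Let $T^{\circ*}$ and $T_r^*$ be the same sums with multipliers $\xi_i$. Proposition \ref{prop:bv} provides $\G$ and $\G^*$, the latter independent of the sample, with
\[
\norm{T^\circ-\G}+\norm{T^{\circ*}-\G^*}\le C\gamma.
\]

Condition on the observations outside fold $k$. Apply \eqref{eq:bvsup} within that fold to $\ind(R=r)\phi(\cdot;\widehat\eta_k)$ and to $\phi(\cdot;\widehat\eta_k)-\phi(\cdot;\eta^\circ)$. Their $L_2$ norms are at most $C$ and $C\delta_k$ respectively, where $\delta_k\le\delta$ is the signal error of $\widehat\eta_k$. Summing over the folds gives
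\begin{equation}\label{eq:folds}
\norm{T_r}\le C(\sqrt x+\gamma),\qquad \norm{T_0+T_1-T^\circ}\le C(\kappa+\gamma),
\end{equation}
and the same bounds hold for the starred sums.

Let $n_{rk}=\#\{i\in\cI_k:R_i=r\}$. By Hoeffding's inequality, the counts $n_r$ and $n_{rk}$ are within $\sqrt{nx}$ of their means. Since $x\le\epsilon^2n/4$, we get $n_r\ge\epsilon n/2$ and
\begin{equation}\label{eq:counts}
\left|\frac{\pi_r}{\widehat\pi_r}-1\right|+\left|\frac{n_{rk}}{n_r}-\frac{|\cI_k|}n\right|\le C\sqrt{x/n}.
\end{equation}
By definition,
\begin{equation}\label{eq:muhat}
\widehat\mu_r=\sum_k\frac{n_{rk}}{n_r}\mu_r(\widehat\eta_k)+\frac{\pi_r}{\widehat\pi_r}\frac{T_r}{\sqrt n}.
\end{equation}
The weights $n_{rk}/n_r$ and $|\cI_k|/n$ both sum to one over $k$. Hence
\begin{align*}
\sqrt n(\widehat\psi-\psi)
&=\sum_r\frac{\pi_r}{\widehat\pi_r}T_r
+\sqrt n\sum_k\frac{|\cI_k|}n\{\mu_0(\widehat\eta_k)+\mu_1(\widehat\eta_k)-\psi\}\\
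&\quad+\sqrt n\sum_{r,k}\left(\frac{n_{rk}}{n_r}-\frac{|\cI_k|}n\right)\{\mu_r(\widehat\eta_k)-\mu_r(\eta^\circ)\}.
\end{align*}
By \eqref{eq:folds}, \eqref{eq:counts}, and $x/\sqrt n\le C\gamma$, the first term is within $C(\kappa+\gamma)$ of $T^\circ$. The second has norm at most $\sqrt nD$. Since $\norm{\mu_r(\widehat\eta_k)-\mu_r(\eta^\circ)}\le\delta/\sqrt\epsilon$, the third has norm at most $C\delta\sqrt x\le C\kappa$. This proves \eqref{eq:main}.

For the multiplier process,
\[
\Z^*=\sum_r\frac{\pi_r}{\widehat\pi_r}T_r^*
+\sum_{r,k}\frac{\mu_r(\widehat\eta_k)-\widehat\mu_r}{\widehat\pi_r}\cdot\frac1{\sqrt n}\sum_{i\in\cI_k:R_i=r}\xi_i.
\]
As before, the first term is within $C(\kappa+\gamma)$ of $T^{\circ*}$. Each normalized sum of multipliers is at most $\sqrt{2x}$ in absolute value. By \eqref{eq:muhat}, $\norm{\mu_r(\widehat\eta_k)-\widehat\mu_r}\le C\{\delta+(\sqrt x+\gamma)/\sqrt n\}$. The second term therefore has norm at most $C(\kappa+\gamma)$, which proves \eqref{eq:boot}.
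\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Let $\Psi(z)=P(\norm\G_*\le z)$. We first show that $\Psi$ is Lipschitz on $[\sigma/8,\infty)$, with a constant depending only on $\epsilon$ and $\sigma$.

By \eqref{eq:gosc}, there is $J=J(\epsilon,\sigma)$ with $P(\norm{\G-\G\circ\varpi_J}\le\sigma/64)\ge1/2$. The grid has at most $2(J+1)$ points, and all variances are at most $C$. Intersect this event with the slabs $\{|\G_t|\le\sigma/64\}$ over the grid, and apply (F5) repeatedly. Since $\norm\cdot_*\le2\norm\cdot$, we obtain $\Psi(\sigma/16)\ge c(\epsilon,\sigma)>0$. Also by (F5), $\log\Psi$ is concave. For $z'>z\ge\sigma/8$, it follows that
\[
\Psi(z')-\Psi(z)\le\log\Psi(z')-\log\Psi(z)\le(z'-z)\frac{16}\sigma\log\frac1{c(\epsilon,\sigma)}.
\]
The variance assumption gives $\Psi(\sigma/4)\le P\{|N(0,1)|\le1/4\}<1/4$. Thus every quantile of $\Psi$ of level at least $1/4$ is at least $\sigma/4$.

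We may assume that $n$ is large and $b_n$ is small, since otherwise the claim follows by enlarging $C$. Apply Theorem \ref{thm:main} with $x=2\log n$. Treating $\delta_n\ge1/n$ and $\delta_n<1/n$ separately shows that $\kappa(\delta_n,x)\le Cb_n$. By Markov's inequality there is $b=Cb_n$ such that, outside an event of probability at most $p_n+C/n$,
\[
\left|\sqrt n\norm{\widehat\psi-\psi}_*-\norm\G_*\right|\le b,\qquad
P\left\{\big|\norm{\Z^*}_*-\norm{\G^*}_*\big|>b\;\middle|\;O_1,\ldots,O_n\right\}\le\frac1n.
\]
The conditional distribution function of $\norm{\G^*}_*$ is $\Psi$. Hence $z_--b\le\widehat c_\alpha\le z_++b$, where $z_\pm$ is the $(1-\alpha\pm1/n)$-quantile of $\Psi$, and $z_+=\infty$ if $\alpha\le1/n$. The coverage probability therefore lies between
\[
\Psi(z_--2b)-p_n-C/n\qquad\text{and}\qquad\Psi(z_++2b)+p_n+C/n.
\]
Since $z_\pm\ge\sigma/4$ and $2b\le\sigma/8$, the Lipschitz bound completes the proof.
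\end{proof}

\section{Proofs for Quantile Effects and Lower Bounds}

\begin{proof}[Proof of Corollary \ref{cor:q}]
By Theorem \ref{thm:main} and \eqref{eq:gsup}, with probability at least $1-p_n-C/n$,
\[
\norm{\sqrt n(\widehat\psi-\psi)-\G}\le Cb_n,\qquad
\norm\G+\sqrt n\norm{\widehat\psi-\psi}\le C\sqrt{\log n}.
\]
Let $w=C'\sqrt{\log n/n}$ for a large constant $C'$. Write $q=q_a(\tau)$ and $f=f_a(q)$. Since $\psi_a$ is monotone and $f_a\ge c_f$ near $q$, we have $\widehat\psi_a(y)<\tau$ for all $y\le q-w$.

For $y<y'$, the difference $\phi_{a,y'}(O;\eta)-\phi_{a,y}(O;\eta)$ is bounded by $C$. It is a signed sum of six nonnegative terms, each with mean $\psi_a(y')-\psi_a(y)$. Hence
\[
E\{\G_a(y')-\G_a(y)\}^2\le C\{\psi_a(y')-\psi_a(y)\}.
\]
Apply Lemma \ref{lem:osc} to the $O(1/w)$ intervals $\{y:jw/c_f\le\psi_a(y)\le(j+2)w/c_f\}$. With probability at least $1-C/n$, this gives $|\G_a(y)-\G_a(q)|\le C\sqrt{w\log n}$ whenever $|y-q|\le w$, simultaneously for all $a$ and $\tau\in\cT$. A Taylor expansion of $\psi_a$ now gives, for such $y$,
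\[
|\widehat\psi_a(y)-\tau-f\,(y-y^*)|\le u_n,
\]
where
\[
y^*=q-\frac{\G_a(q)}{f\sqrt n},\qquad
u_n=\frac{C\{b_n+n^{-1/4}(\log n)^{3/4}\}}{\sqrt n}.
\]
For large $C'$ and $n$, we have $|y^*-q|\le w/2$ and $u_n/f<w/2$. Thus $\widehat\psi_a<\tau$ to the left of $y^*-u_n/f$, while $\widehat\psi_a(y^*+u_n/f)\ge\tau$. Therefore $|\widehat q_a(\tau)-y^*|\le u_n/c_f$. Subtracting the two arms proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $X$ be uniform on $(0,1)$ in both populations, let $S$ be constant, and let $\pi_r=e_a=\rho_a=1/2$. Set $Y^0=X$ and $Y^1=X+1/2\bmod1$. Both $\psi_a$ are uniform, so $\Delta=0$ and the assumptions hold. The source signal vanishes. Hence $\widehat\psi_a$ is the empirical distribution function of $Y^a$ over the $N=n_0$ target units.

(i) The process $\sqrt n(\widehat\psi_0-\psi_0)$ has jumps of size $\sqrt n/N\ge n^{-1/2}$. The process $\G_0$ is a multiple of a Brownian bridge, so it is continuous. The uniform distance between them is at least half a jump.

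(ii) Define the linear functional
\[
\mathcal L(f)=f(1/8)-f(3/8)+f(5/8)-f(7/8).
\]
For $0<\tau<1/2$, almost surely,
\[
\sum_{u\in\{\tau,\,\tau+1/2\}}\{\ind(Y^1\le u)-\ind(Y^0\le u)\}=\ind(X\ge1/2)-\ind(X<1/2).
\]
The right side does not depend on $\tau$. Thus $\mathcal L$ annihilates the QTE influence function, and $\mathcal L(\mathbb H)=0$ almost surely. The error of any coupling is therefore at least $\sqrt n|\mathcal L(\widehat\Delta)|/4$.

Let $X_{(1)}<\cdots<X_{(N)}$ be the target covariates, and let $B$ of them lie below $1/2$. Put $b=B-N/2$ and $k_j=\lceil jN/8\rceil$. We have $N/n\to1/2$ in probability, and $b/\sqrt N$ converges in law to a centered normal variable with variance $1/4$. Condition on $(N,B)$, and consider any sequence of values along which $N\to\infty$ and $|b|/\sqrt N$ stays in a compact subset of $(0,\infty)$. The ordered values of $Y^1$ are
\[
X_{(B+1)}-\tfrac12,\ \ldots,\ X_{(N)}-\tfrac12,\quad X_{(1)}+\tfrac12,\ \ldots,\ X_{(B)}+\tfrac12.
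\]
For large $N$ this gives
\begin{align*}
\mathcal L(\widehat\Delta)
&=[X_{(k_5+B-N)}-X_{(k_1)}]-[X_{(k_7+B-N)}-X_{(k_3)}]\\
&\quad+[X_{(k_1+B)}-X_{(k_5)}]-[X_{(k_3+B)}-X_{(k_7)}].
\end{align*}
Each bracket is $\operatorname{sign}(b)$ times a sum of $|b|+O(1)$ consecutive spacings. The four blocks of spacings are disjoint. The first two lie in $(0,1/2)$ and the last two in $(1/2,1)$.

Given $(N,B)$, the two halves contain independent uniform samples. The spacings in each half can be represented as $E_j/(2\sum_lE_l)$ with i.i.d.\ standard exponential $E_j$, and $2\sum_lE_l/N\to1$ in probability. Within each half, the two blocks have opposite signs and a common denominator, so the means of their numerators cancel up to $O(1)$. By the central limit theorem, $N\mathcal L(\widehat\Delta)/\sqrt{4|b|}$ is conditionally asymptotically standard normal. Removing the conditioning,
\[
n^{3/4}|\mathcal L(\widehat\Delta)|\rightsquigarrow2^{5/4}|Z_1|^{1/2}|Z_2|
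\]
for independent standard normal $Z_1,Z_2$. The limit is almost surely positive, which proves (ii).
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. In \emph{High Dimensional Probability}, IMS Lecture Notes 51.
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.
\item Borisov, I. S. (1982). An approximation of empirical fields. In \emph{Nonparametric Statistical Inference}, Colloq. Math. Soc. J\'anos Bolyai 32.
\item Cattaneo, M. D. and Yu, R. R. (2025). Strong approximations for empirical processes indexed by Lipschitz functions. \emph{Ann. Statist.} 53.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.
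\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50.
\item Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} 33.
\item Chernozhukov, V., Fern\'andez-Val, I., Melly, B. and W\"uthrich, K. (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. \emph{J. Amer. Statist. Assoc.} 115.
\item Cs\"org\H o, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. \emph{Ann. Statist.} 6.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
\item Fuchs, C. A. and Caves, C. M. (1995). Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.} 3.
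\item Hirata, T., Byambadalai, U., Oka, T. and Yasui, S. (2026). Efficient inference for distributional treatment effects with partially observed outcomes. arXiv:2611.35570.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\item Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. \emph{J. R. Stat. Soc. B} 87.
\item Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In \emph{Nonparametric Techniques in Statistical Inference}. Cambridge University Press.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.
\item Kretschmann, D., Schlingemann, D. and Werner, R. F. (2008). A continuity theorem for Stinespring's dilation. \emph{J. Funct. Anal.} 255.
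\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Massart, P. (1989). Strong approximation for multivariate empirical and related processes, via KMT constructions. \emph{Ann. Probab.} 17.
\item Matou\v sek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}
\item Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98.
\item \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Tusn\'ady, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. \emph{Period. Math. Hungar.} 8.
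\item Wang, P. (2026). Efficient transported distributional and quantile treatment effects with surrogate-assisted missing primary outcomes. arXiv:2605.02154.
\end{list}

\end{document}
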